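# Between Local and Global Changes: A U-Shaped Regret Law for Bandits with Detectable Changes at Random Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Change-detection policies for piece-wise stationary bandits with $A$ arms, $K$ stationary segments and horizon $T$ are regarded as optimal once their regret is of order $\sqrt{AKT}$. We determine how far this rate can be lowered by accounting for the number $m$ of arms that change together. In our model, rewards are Bernoulli and break-points arrive at a constant hazard rate $\gamma\le 1/4$. At each break-point, an oblivious adversary who cannot see future break-points moves exactly $m$ means by at least a known amount $\lambda\le1/4$. Nothing is assumed about the gaps between arms. For $T\ge A$ and $\gamma T\ge\max\{2,m\}$, with $K$ the expected number of segments, the minimax regret is, up to a factor $O(\log^4T)$,

$$\min\Big\{T,\ \sqrt{AKT},\ \sqrt{\big(m+\tfrac{A}{m\lambda^2}\big)KT}+\tfrac{AK}{\lambda^2}\Big\}.$$

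For constant $\lambda$ and long segments, the bounds match up to a constant. The regret is then largest for local and for global changes, and falls to $A^{1/4}\sqrt{KT}$ at $m\approx\sqrt A$. A policy that knows neither $K$ nor $m$ attains this rate. We also construct an environment on which Thompson sampling with per-arm restarts loses a factor $A^{1/4}$ against that policy.

**Keywords:** Non-stationary multi-armed bandits, change-point detection, minimax lower bounds.

## 1. Introduction and related work

In a multi-armed bandit problem, an agent repeatedly pulls one of $A$ arms and sees only the reward of that arm. Its regret is the expected reward lost against an oracle that always pulls a best arm. In the piece-wise stationary problem, the means jump at unknown times. A jump of one mean is a *change-point*, and a round containing at least one change-point is a *break-point*.

Our starting point is Alami (2022). That paper assumes that changes are driven by hazard rates and have size at least $\lambda$. It combines Thompson sampling with one detector per arm, states a bound with leading term $\sqrt{AKT}$, and describes this order as optimal. Like Besson et al. (2022), it observes that the number of change-points can range from about $K$ to $AK$, but this number plays no role in its final bound. We show that, when changes are detectable, the number of change-points per break-point affects the optimal regret polynomially and non-monotonically.

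**Passively adaptive policies.** Discounting and sliding windows (Garivier and Moulines, 2011) forget old rewards on a fixed schedule. Exp3.S (Auer et al., 2002) attains $O(\sqrt{AKT\log(AT)})$. A lower bound $\Omega(\sqrt{AKT})$ holds when the changes are unrestricted (see Seznec et al., 2020).

**Actively adaptive policies.** Liu et al. (2018) and Alami (2022) restart the arm that raised an alarm, Cao et al. (2019) restart all arms, and Besson et al. (2022) analyse both choices. Auer et al. (2019) and Wei and Luo (2021) use checks at many scales to reach $\tilde O(\sqrt{AKT})$ without knowing $K$. Abbasi-Yadkori et al. (2023) and Suk and Kpotufe (2022) replace $K$ by counts of best-arm switches. In our model these counts can be of order $K$ for every $m$.

**Other structured changes in the literature.** Mukherjee and Maillard (2019) and Komiyama et al. (2024) assume that all arms change together, so that one arm gives warning for the others. We borrow this idea. Nourani-Koliji et al. (2023) restart prescribed groups of arms. The closest gap-free result we know is that of Levy et al. (2026). For a known partition into $q$ classes, where class $c$ has $A_c$ arms and $K_c$ segments, they obtain $\tilde O(\sqrt{qT\sum_cA_cK_c})$. In our model every break-point may touch the largest class, so this bound is at least $\sqrt{AKT}$ in the worst case, whatever the partition.

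**Contributions and outline.** Section 2 defines the model, in which break-point times are random and the changed arms are adversarial. Our main result is a lower bound with three terms (Theorem 1). They are the costs of ranking the changed arms again, of noticing a break-point, and of verifying that the other arms have not moved. Section 3 gives a policy that keeps its precise estimates of unchanged arms while tolerating missed changes. Its bound (Theorem 2) has no gap in it and no logarithm in its leading term. Section 4 combines the two results, and Section 5 separates the framework of Alami (2022) from the minimax rate. All proofs are in the appendices.

## 2. The piece-wise stationary bandit problem with break-points of given width

Let $A\ge2$, $T\ge\max\{A,3\}$ and $L=\log T$. At round $t$ the means are $\mu_t=(\mu_{a,t})_{a\le A}$, and the agent pulls arm $A_t$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

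**Assumption 1 (Bernoulli rewards).** *Given the means, the rewards are independent Bernoulli variables.*

**Assumption 2 (Random break-point times).** *Let $\xi_2,\xi_3,\dots$ be independent Bernoulli$(\gamma)$ variables, and let $\omega$ be an independent seed. Both are independent of the agent's randomization. The vector $\mu_t$ is a function of $(\omega,\xi_2,\dots,\xi_t)$, and $\mu_t\ne\mu_{t-1}$ exactly when $\xi_t=1$.*

The adversary thus chooses which arms change and their new means. The independent per-arm hazard rates $\gamma_a$ of Alami (2022) give the special case $\gamma=1-\prod_a(1-\gamma_a)$, with the changed arms drawn from the seed. Our upper bound covers that case. Our lower bound uses the adversary's freedom to choose the arms.

**Assumption 3 (Detectability).** *For a known $\lambda\in(0,1/4]$, every change of a mean has size at least $\lambda$.*

The *width* $m_k$ of the $k$-th break-point is the number of arms it changes. Let $K_T=1+\sum_{t=2}^T\xi_t$ be the number of segments, and define

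$$C_T=\sum_k m_k,\qquad H_T=\sum_k\frac{A}{\lambda^2m_k}.$$

Here $C_T$ counts the change-points, and $H_T$ measures how well the break-points are hidden. We write $K,C,H$ for the three expectations. Note that $\gamma T\le K\le1+\gamma T$.

**Regret minimization.** The regret of a policy is

$$\mathcal R_T=\mathbb E\sum_{t=1}^T\big(\max_a\mu_{a,t}-\mu_{A_t,t}\big).$$

Let $\mathcal R^\star_T(m)$ be its minimax value over the environments that satisfy Assumptions 1–3 and have all widths equal to $m$. In this definition the policy may know $A,T,\gamma,\lambda$ and $m$.

## 3. The Probe-Audit framework

The framework has two components. A *monitor* takes some of the rounds and flags the arms that it believes have changed. A *subroutine bandit* plays the remaining rounds. The monitor never uses the bandit's observations. Both depend on a parameter $r\in(0,1]$, the regret per round that the policy is currently willing to spend.

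### 3.1. Subroutine bandit

Let $J=\lceil\log_2(1/r)\rceil$. For each level $j=0,\dots,J$, set

$$\varepsilon_j=2^jrL,\qquad P_j=\lceil 2^{-j}AL/r^2\rceil .$$

Each arm has one *record* per level, which stores its rewards from bandit rounds. All level-$j$ records are erased every $P_j$ rounds. All records of an arm are erased when that arm is flagged.

If the level-$j$ record of arm $a$ holds $k_j$ rewards with average $\bar x_j$, let

$$u_j=\min\big\{1,\ \bar x_j+\sqrt{3L/k_j}\big\},\qquad \mathfrak I_a^0=\bar x_0+r^{-1/2}k_0^{-3/4}.$$

These quantities equal $1$ for an empty record. To obtain the index $\mathfrak I_a$, start from $\mathfrak I^0_a$ and project it successively onto the intervals $[u_j-\varepsilon_j,u_j]$, for $j=0,1,\dots,J$ in that order. The bandit pulls an arm of largest index.

The bonus in $\mathfrak I^0_a$ is a variant of the logarithm-free bonus of MOSS (Audibert and Bubeck, 2009). The projections limit the damage of a missed change, because short records are refreshed soon and overrule long ones. They adapt the multi-scale principle of Auer et al. (2019).

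### 3.2. The change-point monitor

Set $n_1=\lceil8/\lambda^2\rceil$, $n=\lceil128L/\lambda^2\rceil$ and $M=An$. The monitor holds a reference value $\nu_a$ for each arm and performs two operations.

- An *audit* pulls each arm $n$ times in a row. At its end, it flags the set $F$ of arms whose average differs from $\nu_a$ by more than $\lambda/2$. It then replaces every $\nu_a$ by the new average.
- A *probe* pulls one uniformly chosen arm $a$ repeatedly. It stops silently at the first $k\in[n_1,n]$ at which the average of its $k$ rewards is within $\lambda/2$ of $\nu_a$. If there is no such $k$, it stops after $n$ pulls and raises an alarm.

Stopping early on reassuring data is standard in sequential detection with costly observations (Banerjee and Veeravalli, 2012).

### 3.3. Application of the framework

The policy runs in epochs. It keeps a *bill*, which estimates the cost of the changes found so far, and doubles $r$ when the bill exceeds $rT$. An audit that flags $f\ge1$ arms is billed

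$$\beta(f)=M+\frac1r\Big(f+\frac{A}{\lambda^2f}\Big),$$

and we set $\beta(0)=0$.

**Algorithm 1: Probe-Audit**

**Require:** $A$, $T$, $\lambda$. Start with $r=r_0:=\max\{\lambda^{-1}\sqrt{A/T},\,M/T\}$.

1. *Start an epoch.* If $r>1$, pull arm 1 until the horizon. Otherwise erase all records, set the bill to $0$, and perform an audit that flags nothing.
2. While the bill is at most $rT$, perform one operation:
   - If the previous operation raised an alarm, or at least $Q=\lceil M/r\rceil$ rounds have passed since the last audit, perform an audit. Erase the records of the arms in $F$ and add $\beta(|F|)$ to the bill.
   - Otherwise, perform a probe with probability $r\lambda^2$, and play one bandit round with the remaining probability.
3. Double $r$ and return to step 1.

## 4. Performance analysis

We first state the lower bound and then the guarantee of Algorithm 1. Define

$$\Psi(m)=\min\Big\{T,\ \sqrt{AKT},\ \sqrt{\big(m+\tfrac{A}{m\lambda^2}\big)KT}+\tfrac{AK}{\lambda^2}\Big\}.$$

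**Theorem 1 (Lower bound for every width).** *If $\gamma\le1/4$ and $\gamma T\ge2$, then $\mathcal R_T^\star(m)\gtrsim\Psi(m)$ for all $1\le m\le A$.*

**Remark 1.** The term $AK/\lambda^2$ arises because two detectable changes can compose to a tiny one. While another arm is far ahead, the adversary lowers a mean by $\lambda$ and brings it back slightly higher. The agent must either watch all the inferior arms or distrust its estimates later. This term persists even if the break-point times are announced.

**Theorem 2 (Regret of Probe-Audit).** *Under Assumptions 1–3, with arbitrary and unknown widths and unknown $\gamma$, Algorithm 1 satisfies*

$$\mathcal R_T\lesssim\sqrt{\Big(\frac{A}{\lambda^2}+C+H\Big)T}+AK\Big(\frac{L^2}{\lambda^2}+L^4\Big).$$

**Corollary 1 (Minimax regret).** *Let $\gamma\le1/4$ and $\gamma T\ge\max\{2,m\}$. Then*

$$\Psi(m)\lesssim\mathcal R_T^\star(m)\lesssim L^4\,\Psi(m).$$

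*If in addition $m\lambda^2\ge1/16$ and $T/K\ge A^{3/2}\lambda^{-3}L^8$, then*

$$\mathcal R_T^\star(m)\asymp\sqrt{\Big(m+\frac A{m\lambda^2}\Big)KT},$$

*and Algorithm 1 attains this rate.*

**Discussion 1 (How far $\sqrt{AKT}$ can be improved).** Take $\lambda=1/4$, so that $m\lambda^2\ge1/16$ for every width. Under the other conditions of Corollary 1, the rates are as follows.

| Width | Minimax regret, up to constants |
|---|---|
| $m=1$ | $\sqrt{AKT}$ |
| $1\le m\le\sqrt A$ | $\sqrt{AKT/m}$ |
| $m\asymp\sqrt A$ | $A^{1/4}\sqrt{KT}$ |
| $\sqrt A\le m\le A$ | $\sqrt{mKT}$ |
| $m=A$ | $\sqrt{AKT}$ |

Adding change-points to each break-point first makes the problem easier and then makes it harder. The classical rate can be improved by a factor $A^{1/4}$, and no width allows more.

**Discussion 2 (A regime linear in $K$).** The last term of $\Psi$ can dominate. For $\lambda=1/4$, $m\asymp\sqrt A$ and $A\le T/K\le A^{3/2}$, we have $\Psi(m)\asymp AK$. In this range, lengthening the segments does not increase the minimax regret beyond logarithmic factors.

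**Discussion 3 (The role of the hazard rate).** Some control on the timing is necessary. Suppose that the adversary may place the break-points freely, using at most $K$ segments, where $6\le K\le T$. For $A\ge12$ and every $m\le A/2$, the regret is then $\gtrsim\min\{T,\sqrt{AKT}\}$ despite Assumption 3 (Appendix A.5).

## 5. A synthetic environment on which local restarts fall short

Bayesian-CPD-TS (Alami, 2022) pulls a uniformly random arm with probability $\alpha$ and otherwise follows Thompson sampling. Each arm has a detector that reads the rewards of that arm and restarts only its posterior.

We take the uniform prior. We allow any deterministic detector whose probability of ever raising an alarm on an i.i.d. Bernoulli stream is at most $1/2$. This is the false-alarm guarantee stated for the restarted Bayesian detector of Alami et al. (2020) with $\delta\le1/2$.

Consider the following environment of width $m$.

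- One *incumbent* arm always has mean $3/4$.
- There are $m-1$ *fillers*, whose means alternate between $0$ and $1/4$ at every break-point.
- The other $A-m$ arms are *candidates* of mean $0$. At each odd break-point, one candidate is promoted to mean $1$, and it returns to $0$ at the next. It is chosen uniformly among the candidates never promoted before, or arbitrarily if there are none.

**Theorem 3 (Cost of per-arm restarts).** *There is a universal $c_1$ such that the following holds. If $m\le A/4$, $\gamma\le1/4$ and $c_1L\le\gamma T\le A$, then on this environment Bayesian-CPD-TS has regret $\gtrsim\min\{T,\sqrt{AKT}\}$, for every $\alpha\in[0,1]$ and every detector as above.*

**Discussion 4 (A polynomial separation).** Take $A$ large, $\lambda=1/4$, $m=\lceil\sqrt A\rceil$, $T=A^4$ and $\gamma=A^{-3}$. Bayesian-CPD-TS has regret $\Omega(A^3)$ for every exploration rate, while Probe-Audit has regret $O(A^{11/4})$. The fillers signal that something has happened, but a per-arm detector does not pass this information on.

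## 6. Conclusion and future works

For detectable changes at random times, we have determined, up to logarithms, how the gap-free minimax regret depends on the width of the break-points and on the threshold $\lambda$. For long segments and $m\lambda^2\ge1/16$, the result is sharp up to a constant. The exact logarithmic factors in the other regimes remain open, as does adaptation to an unknown $\lambda$. We have not optimized the constants or evaluated the policy empirically.

## Appendix A. Proof of Theorem 1

Let $\ell=\lfloor1/(4\gamma)\rfloor$. Then $1/8\le\gamma\ell\le1/4$, $4\ell\le T/2$ and $K\ell\ge T/8$. Segment lengths are independent and geometric. Each is at most $\ell$ with probability at least $1-e^{-1/8}\ge1/9$, and at least $\ell$ with probability at least $3/4$.

Each construction repeats a *cycle* of at most six segments, called phases. Every cycle uses a fresh uniformly random arm $I$. Suppose that every policy has expected regret at least $v$ within the first $4\ell$ rounds of a cycle. This bound also holds conditionally on the history before any cycle. The expected number of cycles that start by round $\lceil T/2\rceil$ is at least $\gamma T/12$, so

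$$\mathcal R_T\gtrsim Kv.\tag{1}$$

We use the change-of-measure argument of Auer et al. (2002). For laws $\mathbb P_0,\dots,\mathbb P_g$ and events $E_1,\dots,E_g$, the inequalities of Pinsker and Jensen give

$$\kappa:=\frac1g\sum_{i=1}^g\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\frac18\quad\Longrightarrow\quad\frac1g\sum_{i=1}^g\mathbb P_i(E_i)\le\frac1g\sum_{i=1}^g\mathbb P_0(E_i)+\frac14.\tag{2}$$

We bound $\kappa$ by the chain rule and by $\mathrm{kl}(x,y)\le6(x-y)^2$, which holds for $y\in[1/4,3/4]$. Throughout, $\mathbb P_i$ is the law given $I=i$, restricted to the rounds up to the end of the window that defines $E_i$.

### A.1. Ranking the changed arms

Let $m\ge2$ and $\epsilon=\min\{1/4,\sqrt{m/(48\ell)}\}$. In phase 0 all means are $1/4$. In phase 1, arms $1,\dots,m$ have mean $1/2$, except for $I\in\{1,\dots,m\}$, which has mean $1/2+\epsilon$.

Condition on phase lengths such that phase 0 lasts at most $\ell$ rounds and phase 1 at least $\ell$. This event has probability at least $1/12$. Let $\mathbb P_0$ correspond to $\epsilon=0$. Let $E_i$ be the event that arm $i$ is pulled more than $\ell/2$ times in the first $\ell$ rounds of phase 1.

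The events $E_i$ are disjoint, and $\kappa\le6\epsilon^2\ell/m\le1/8$. By (2), $E_I$ fails with probability at least $1/4$, and the regret is then at least $\epsilon\ell/2$. Therefore

$$v\gtrsim\min\{\ell,\sqrt{m\ell}\}.\tag{3}$$

### A.2. Noticing a break-point

This construction extends the hidden-change argument of Garivier and Moulines (2011). Let $m\le g:=A-1$. In phase 0, arm $A$ has mean $1/2$ and the others have mean $1/4$. In phase 1, arm $I\in\{1,\dots,g\}$ has mean $3/4$, and arms $I+1,\dots,I+m-1$ (modulo $g$) have mean $1/4+\lambda$. Put

$$h=\frac g{1+m\lambda^2}\ge\frac12,\qquad d=\min\{\ell,\lceil\sqrt{h\ell}\rceil\},$$

so that $d^2\le4h\ell$.

Number the rounds from the start of the cycle. Let $\mathbb P_0$ be the law when phase 0 never ends, and set $p_t=\mathbb P_0(A_t\ne A)$ and $U=\sum_{t\le2\ell}p_t$. Phase 0 covers the first $2\ell$ rounds with probability at least $1/2$, so the regret is at least $U/8$. If $U>d/400$, this is $\gtrsim d$.

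Suppose instead that $U\le d/400$. The sums $U_s=\sum_{t=s}^{s+d-1}p_t$, for $2\le s\le\ell+1$, add up to at most $dU$. Hence at least $\ell/2$ values of $s$ satisfy

$$U_s\le\frac{2dU}\ell\le\min\Big\{\frac h{50},\frac d{200}\Big\}.$$

Fix such an $s$. Condition on phase 1 starting at round $s$ and lasting at least $d$ rounds, an event of probability $\gamma(1-\gamma)^{s+d-3}\ge\gamma/2$.

Averaged over $i$, a pull of an arm other than $A$ in this window contributes at most $6(1/4+m\lambda^2)/g\le6/h$ to the divergence. Thus $\kappa\le6U_s/h\le1/8$. Let $E_i$ be the event that arm $i$ is pulled more than $d/2$ times in the window. Markov's inequality gives $\mathbb P_0(E_i)\le1/100$. By (2), with probability at least $1/2$ the regret in the window is at least $d/8$.

Summing over $s$ gives regret at least $(\ell/2)(\gamma/2)(d/16)\gtrsim d$. In both cases,

$$v\gtrsim\min\{\ell,\sqrt{h\ell}\}.\tag{4}$$

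### A.3. Verifying the other arms

Let $g:=A-m\ge2$. There are $m-1$ fillers, which alternate between $0$ and $1/4$ at every break-point. There are also one *cover* arm and $g$ candidates, one of which is $I$. With $\epsilon=\min\{1/4,\sqrt{g/(192\ell)}\}$, the means are as follows.

| Phase | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Cover | $1$ | $1$ | $1$ | $\frac14$ | $\frac14$ | $\frac14$ |
| Candidate $I$ | $\frac12$ | $\frac12-\lambda$ | $\frac12+\epsilon$ | $\frac12+\epsilon$ | $\frac12-\lambda$ | $\frac12$ |

The other candidates stay at $1/2$. Every transition, including the return to phase 0, moves exactly $m$ arms by at least $\lambda$.

Condition on phase lengths such that phases 0, 1 and 2 each last at most $\ell$ rounds and phase 3 lasts at least $\ell$. This event has probability at least $9^{-3}\cdot3/4$.

Let $x=\lfloor g/(96\lambda^2)\rfloor$. Given a policy $\pi$, let $\pi'$ follow $\pi$ until $\pi$ is about to make its $(x+1)$-th pull of a candidate in phase 1. From then on, $\pi'$ pulls the cover.

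Apply (2) to $\pi'$. Under $\mathbb P_0$ all candidates stay at $1/2$, and $E_i$ is the event that candidate $i$ is pulled more than $\ell/2$ times in the first $\ell$ rounds of phase 3. These events are disjoint, and

$$\kappa\le\frac{6\lambda^2x+12\epsilon^2\ell}g\le\frac18.$$

So under $\pi'$, the event $E_I$ fails with probability at least $1/4$.

Run both policies with the same randomness, and suppose that $E_I$ fails for $\pi'$. If the two runs agree, $\pi$ loses at least $\epsilon\ell/2$ in phase 3. If they differ, $\pi$ loses at least $(x+1)/2$ in phase 1. Therefore

$$v\gtrsim\min\{\ell,\ \sqrt{g\ell},\ g/\lambda^2\}.\tag{5}$$

### A.4. Combining the constructions

Suppose first that $m\ge A/3$. Then $v\gtrsim\min\{\ell,\sqrt{A\ell}\}$, by (3) if $m\ge2$ and by (4) if $m=1$.

Suppose now that $m<A/3$. Then (4) holds with $h\gtrsim\min\{A,A/(m\lambda^2)\}$, and (5) holds with $g\ge2A/3$. The bound (3) is also available, since for $m=1$ it follows from (4).

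In all cases, the best of the three constructions gives

$$v\gtrsim\min\Big\{\ell,\ \sqrt{A\ell},\ \sqrt{m\ell}+\sqrt{\tfrac{A\ell}{m\lambda^2}}+\tfrac A{\lambda^2}\Big\}.$$

Together with (1) and $K\ell\ge T/8$, this proves Theorem 1. ∎

### A.5. Proof of the claim in Discussion 3

Take $\ell=\lfloor T/K\rfloor$ and use $\lfloor K/6\rfloor$ cycles of Section A.3. Give phase 3 length $\ell$ and every other phase length $1$. These cycles fit within the horizon, and the last segment is extended to round $T$. Since $g\ge6$, every policy satisfies $\kappa\le(6\lambda^2+12\epsilon^2\ell)/g\le1/8$ without modification. By (2), each cycle costs at least $\epsilon\ell/8\gtrsim\min\{\ell,\sqrt{A\ell}\}$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

### B.1. Conventions

Since $M\lesssim AL/\lambda^2$, Theorem 2 is trivial if $MK>T/16$. We therefore assume $MK\le T/16$. Then $\gamma M\le1/16$ and $T^{-1/2}\le r_0\le1$, so there are $O(L)$ epochs. An epoch with $r>1$ costs at most $T\le rT$.

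A *failure* is a block of $n$ pulls of one arm, in an audit or a probe, during which the mean is constant but the average deviates from it by more than $\lambda/8$. By Hoeffding's inequality, each block fails with probability at most $2T^{-4}$. A failure therefore occurs with probability at most $2T^{-3}$. We discard all rounds after the first failing block, at an expected cost of $O(1)$.

In Sections B.1–B.3 we fix an epoch with $r\le1$ and condition on the history at its start. From $r_0\le r\le 1$ and $A/\lambda^2\le M$,

$$M\le rT,\qquad A/\lambda^2\le r^2T,\qquad\beta(f)\le3\min\{rT,M/r\}.\tag{6}$$

In particular, the bill never exceeds $4rT$.

Call round $t$ *exposed* if one of the following holds:

- it belongs to an audit;
- it continues a probe that began earlier;
- a break-point has occurred after the latest audit and before $t$.

Whether $t$ is exposed is determined before $\xi_t$ is drawn.

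A *blackout* begins when a break-point falls on an exposed round and no blackout is running. It lasts through the end of the next audit that contains no break-point, or until the epoch ends. Rounds outside blackouts are *clear*.

Every break-point on an exposed round lies in a blackout. This gives the following property of a clear round $t$ after the first audit.

> **(P)** The latest audit completed before $t$ contained no break-point. From its end through round $t$ there has been at most one break-point, and that break-point was not on an exposed round.

Hence, barring a failure, an audit other than the first that ends on a clear round flags exactly the arms changed since the previous audit. Indeed, the two averages differ by at most $\lambda/4$ for an unchanged arm and by at least $3\lambda/4$ for a changed arm.

A clear round is *pending* if the break-point in (P) exists. A clear bandit round that is not pending is *calm*.

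### B.2. The monitor

**Lemma 1.** *Let $W$ be the number of clear rounds that are not calm, $N$ the number of blackouts, $N'$ the number of audits that end in a blackout, and $B$ the number of blackout rounds. Then*

$$\mathbb EW\lesssim rT,\qquad\mathbb EN+\mathbb EN'\lesssim rK,\qquad\mathbb EB\lesssim MK.$$

**Proof.** The last $2M$ rounds of the horizon add at most $2rT$ to $W$. In bounding $W$ we consider only rounds $t\le T-2M$.

An *opportunity* is a pending round at which the policy draws between a probe and a bandit round. Let $w_t$ be the width of the pending break-point. A probe is *live* if it starts at an opportunity on one of the $w_t$ changed arms. Each opportunity starts a live probe with conditional probability $r\lambda^2w_t/A$.

The mean of the arm in a live probe is at distance at least $7\lambda/8$ from its reference. While that mean stays constant, a silent stop requires a deviation of $3\lambda/8$ in a fixed direction at some $k\ge n_1$. By Hoeffding's maximal inequality, this has probability at most $\exp(-2n_1(3\lambda/8)^2)\le1/8$. A further break-point within $2M$ rounds has probability at most $2\gamma M\le1/8$. A failure in the probe or the following audit has probability at most $2(A+1)T^{-4}\le1/4$.

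So, with conditional probability at least $1/2$, a live probe is followed at once by an audit that adds $\beta(w_t)$ to the bill. Different probes lead to different audits, and the bill is at most $4rT$. Hence

$$\mathbb E\sum_{\text{opportunities}}\frac{r\lambda^2w_t}A\,\beta(w_t)=\mathbb E\sum_{\text{live probes}}\beta(w_t)\le8rT.$$

Every term of the first sum is at least $1$, and every term of the second is at least $M$. The expected number of opportunities is thus at most $8rT$, and the number $V$ of live probes satisfies $M\,\mathbb EV\le8rT$.

The rounds counted in $W$ are of four kinds.

1. *Pending bandit rounds.* These are opportunities.
2. *Rounds of live probes.* There are at most $nV\le MV$ of them.
3. *Clear rounds of other probes.* During these rounds the arm's mean is constant and within $\lambda/8$ of its reference. Each such probe contributes at most $n_1+\sum_{k\ge1}2e^{-9k\lambda^2/32}\lesssim\lambda^{-2}$ rounds in conditional expectation. The expected number of probes is at most $r\lambda^2T$.
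4. *Clear rounds of audits.* If such an audit follows an alarm, the whole preceding probe was clear, because blackouts end only with audits. A clear probe that is not live raises an alarm only through a failure. So at most $1+T/Q+V$ audits contribute, each with at most $M$ rounds.

Each kind has expectation $\lesssim rT$, which proves the first bound.

Next, consider an exposed round not covered by an earlier blackout. It starts a blackout with conditional probability $\gamma$, and otherwise it is counted in $W$. Thus $\mathbb EN\le\gamma(\mathbb EN+\mathbb EW)$, which gives $\mathbb EN\lesssim\gamma rT\le rK$.

Finally, an audit that begins during a blackout ends it with conditional probability at least $1-\gamma M\ge1/2$. Allowing for one audit in which the blackout begins, we get $\mathbb EN'\le3\,\mathbb EN$. Successive audits are separated by at most $Q+n$ rounds, so $\mathbb EB\lesssim(M+Q+n)\,\mathbb EN\lesssim MK$. ∎

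### B.3. The subroutine bandit

**Lemma 2.** *Let $D_k$ be the centred average of the first $k$ terms of an i.i.d. Bernoulli sequence, and let $b_k=r^{-1/2}k^{-3/4}$. Then*

$$\mathbb E\sup_{k\ge1}(-D_k-b_k)_+\lesssim r,\qquad\sum_{k\ge1}\mathbb E(D_k+b_k-2r)_+\lesssim\frac1r.$$

**Proof.** Let $Y_i=\max_{2^i\le k<2^{i+1}}|D_k|$. Doob's inequality gives $\mathbb EY_i^4\lesssim4^{-i}$. We also use $(y-b)_+\le y^4/b^3$ for $b>0$.

For the first bound, a dyadic block with $2^i\le r^{-2}$ contributes at most $\mathbb EY_i^4/b_{2^{i+1}}^3\lesssim r^{3/2}2^{i/4}$. Any other block contributes at most $\mathbb EY_i\lesssim2^{-i/2}$. Both geometric sums are $\lesssim r$.

For the second bound, a term with $k\le r^{-2}$ is at most $k^{-1/2}+b_k$. For $k>r^{-2}$ we have $b_k\le r$, so the term is at most $\mathbb ED_k^4/r^3\lesssim k^{-2}r^{-3}$. Both sums are $\lesssim1/r$. ∎

**Lemma 3.** *Conditionally on the whole environment and on the monitor's randomization and observations, the expected regret in calm rounds is $\lesssim rT+NAL^3/r$.*

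**Proof.** The conditioning fixes the means, the bandit rounds, the blackouts and all erasures. The rewards in bandit rounds remain independent with their original laws, because the monitor does not use them.

*Valid records.* A *life* of a record is the interval between two consecutive erasures. A record is *valid* at $t$ if its arm's mean has been constant from the start of the current life through $t$. The rewards stored during the valid part of a life form an initial segment of an i.i.d. Bernoulli sequence.

There are at most $A(J+1)T$ lives, and $J+1\lesssim L$. By Hoeffding's inequality, outside an event of probability at most $2A(J+1)T^{-4}$, every valid record with $k\ge1$ rewards has error at most $\sqrt{3L/k}$. The exceptional event costs $O(1)$, and the pathwise inequalities below hold outside it.

For a calm round $t$, let $g_t$ be the time since the last blackout round of the epoch, with $g_t=\infty$ if there is none. We claim that

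$$g_t\ge P_j\quad\Longrightarrow\quad\text{all records of levels }j,\dots,J\text{ are valid at }t.\tag{7}$$

Such a record began its life at some $s>t-P_j$, so all rounds in $[s,t]$ are clear. Suppose that its arm changed in $(s,t]$. Since $t$ is calm, an audit was completed between that change and $t$. By (P), the first such audit flagged the arm and erased the record, a contradiction.

*Effect of the projections.* For an arm with current mean $\mu$, put

$$e_j=\big(\min\{1,\sqrt{12L/k_j}\}-\varepsilon_j\big)_+,$$

where the minimum is $1$ if $k_j=0$. A valid level-$j$ record satisfies $\mu\le u_j\le\mu+\varepsilon_j+e_j$. Projection onto $[u_j-\varepsilon_j,u_j]$ therefore sends any $y$ to a point $y'$ with

$$\mu-\varepsilon_j\le y'\le\mu+\varepsilon_j+e_j,\qquad\min\{y,\mu\}\le y'\le\max\{y,\mu+e_j\}.$$

If levels $j,\dots,J$ are valid, apply the first pair of inequalities at level $j$ and the second pair afterwards. This gives

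$$\mu-\varepsilon_j\le\mathfrak I\le\mu+\varepsilon_j+\sum_ie_i.\tag{8}$$

If all levels are valid, the second pair gives

$$\mu-(\mu-\mathfrak I^0)_+\le\mathfrak I\le\mu+(\mathfrak I^0-\mu)_++\sum_ie_i.\tag{9}$$

Let $a_t^\star$ be the first optimal arm. The regret of a bandit round is at most

$$(\mu_{a_t^\star,t}-\mathfrak I_{a_t^\star})+(\mathfrak I_{A_t}-\mu_{A_t,t}).$$

It remains to sum the terms of (8) and (9).

*The terms $e_j$.* The total number of flags is at most $r$ times the bill, hence at most $4r^2T$. By (6), the number of lives at level $j$ is at most

$$A(1+T/P_j)+4r^2T\le5r^2T+2^jr^2T/L.\tag{10}$$

During one life, the values of $e_j$ at the pulls of its arm add up to at most $13L/\varepsilon_j=13\cdot2^{-j}/r$. This follows by comparison with an integral if $\varepsilon_j<1$, and the sum is zero otherwise. Multiplying by (10) and summing over $j$ gives $\lesssim rT+(J+1)rT/L\lesssim rT$.

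*Rounds with $g_t\ge P_0$.* Here (9) applies. The conditioning fixes $a_t^\star$ and the current life of its level-0 record. By Lemma 2, $\mathbb E(\mu_{a_t^\star,t}-\mathfrak I^0_{a_t^\star})_+\lesssim r$ in each such round. For the pulled arm, subtract $2r$ per round from $(\mathfrak I^0-\mu)_+$. By Lemma 2, the remaining excess has expectation $\lesssim1/r$ per life, including the pull made with an empty record. By (10), the total is $\lesssim rT$.

*Rounds with $g_t<P_0$.* For $1\le j\le J$, at most $NP_{j-1}$ rounds have $P_j\le g_t<P_{j-1}$. By (7) and (8), each costs at most $2\varepsilon_j$ beyond the terms $e_i$. Moreover, $\varepsilon_jP_{j-1}\lesssim AL^2/r$. At most $NP_J\lesssim NAL/r$ rounds have $g_t<P_J$, and each costs at most $1$. The total is $\lesssim NAL^3/r$. ∎

### B.4. Proof of Theorem 2

Charge $1$ for every round that is not calm. By Lemmas 1 and 3, an epoch with parameter $r_i=2^ir_0$ has conditional expected regret $\lesssim r_iT+MK+AKL^3$. There are $O(L)$ epochs, so

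$$\mathcal R_T\lesssim\mathbb E\sum_{i\text{ started}}r_iT+LMK+AKL^4.\tag{11}$$

Suppose that no failure occurs and that epoch $i$ ends by exceeding its budget. Each billed audit that ends on a clear round corresponds to a distinct break-point, and $|F|$ is the width of that break-point. Every other billed audit adds at most $3M/r_i$, by (6). Hence

$$r_iT<MK_T+\frac{C_T+H_T}{r_i}+\frac{3MN_i'}{r_i}.$$

For $y>0$ and $a,b\ge0$, the inequality $y\le b+a^2/y$ implies $y\le a+b$. Therefore

$$r_iT\le\sqrt{(C_T+H_T)T}+MK_T+3MN_i'/r_i.$$

The sum in (11) is at most $r_0T$ plus four times the largest such $r_iT$. It is also always at most $4T$, so failures contribute $O(1)$ to its expectation. Lemma 1 gives $\mathbb E\sum_iN_i'/r_i\lesssim LK$. By Jensen's inequality,

$$\mathbb E\sum_{i\text{ started}}r_iT\lesssim\frac{\sqrt{AT}}\lambda+\sqrt{(C+H)T}+LMK.$$

Substituting this into (11) and using $M\lesssim AL/\lambda^2$ completes the proof. ∎

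### B.5. Proof of Corollary 1

The lower bound is Theorem 1. For the upper bound we match each entry of the minimum that defines $\Psi(m)$.

The entry $T$ is trivial. For the second entry we use Theorem 8.1 of Auer et al. (2002). It shows that Exp3.S, with sharing parameter $1/T$ and exploration rate $\eta\in(0,1]$, has expected regret at most

$$\frac{A(S\log(AT)+e)}\eta+(e-1)\eta T$$

against every action sequence made of at most $S$ constant pieces. Take $S=K_T$, average over the environment and optimize $\eta$. This gives $O(\sqrt{AKTL})$.

The third entry follows from Theorem 2. Indeed $C\le mK$, and both $H$ and $A/\lambda^2$ are at most $AK/(m\lambda^2)$, because $K\ge m$.

For the second statement, let $\rho=m+A/(m\lambda^2)$. Then $2\sqrt A/\lambda\le\rho\le17A$. The assumption on $T/K$ gives $AKL^4/\lambda^2\le\sqrt{\rho KT}$ and $AK\le T$. So $\Psi(m)$ and the bound of Theorem 2 are both of order $\sqrt{\rho KT}$. ∎

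## Appendix C. Proof of Theorem 3

Taking $c_1$ large, we may assume $A\ge256$. A forced round selects a candidate of mean $0$ with probability at least $1/2$, so $\mathcal R_T\gtrsim\alpha T$.

Draw the incumbent's successive rewards in advance. By the gambler's ruin formula, with probability $2/3$ every prefix of this stream has at least as many ones as zeros. With probability at least $1/6$, this holds and the detector also never raises an alarm on the stream. Condition on such a stream, which is independent of all other randomness. The detector also never raises an alarm on a stream of zeros. Otherwise it would do so with probability greater than $1/2$ on a Bernoulli stream with a small enough mean.

*Thompson sampling rarely pulls unpromoted candidates.* Let $Z$ be the number of unforced pulls of candidates that have not yet been promoted. After $k$ zeros, such a candidate draws an index above $1/4$ with probability $(3/4)^{k+1}$. This is at most $T^{-2}$ once $k\ge7L$. Pulls with an index above $1/4$ therefore contribute $\lesssim AL$ to $\mathbb EZ$.

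Every other pull counted in $Z$ occurs in an unforced round where all indices are at most $1/4$. We count these rounds in the manner of Agrawal and Goyal (2013). After $k$ pulls, the incumbent's index is at most $1/4$ with probability at most

$$\mathbb P\big(\mathrm{Bin}(k+1,\tfrac14)\ge\tfrac{k+1}2\big)\le q_k:=e^{-(k+1)/8}.$$

In an unforced round where all other indices are at most $1/4$, an incumbent index above $1/4$ wins and increases $k$. The expected number of unforced rounds with all indices at most $1/4$ is thus at most $\sum_kq_k/(1-q_k)=O(1)$. Hence $\mathbb EZ\lesssim AL$.

*Many promotions are found late.* Let $\ell$ be as in Appendix A. Put $d=\min\{\ell,\lfloor A/(256\alpha)\rfloor\}$, with $d=\ell$ if $\alpha=0$. A cycle consists of a segment without a promoted candidate followed by a segment with one. Call a cycle *regular* if:

- it is among the first $\lfloor A/8\rfloor$ cycles and starts by round $\lceil T/2\rceil$;
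- its first segment lasts at most $\ell$ rounds and its second at least $\ell$.

By Chebyshev's inequality and $c_1L\le\gamma T\le A$, the expected number of cycles satisfying the first condition is $\gtrsim K$. Each of them satisfies the second with conditional probability at least $1/12$.

In a regular cycle, the promoted arm is uniform over a set of at least $A/2$ candidates. Until it is pulled, the run does not depend on its identity. It is therefore found within the first $\lfloor A/8\rfloor$ pulls from that set after the promotion with probability at most $1/4$. By Markov's inequality, the first $d$ rounds of the promotion contain $A/16$ or more forced rounds with probability at most $1/16$.

So, with probability at least $1/2$, one of two things happens. Either the promoted arm is not pulled in these $d$ rounds, which costs at least $d/4$, or the cycle adds at least $\lfloor A/8\rfloor-A/16\ge A/32$ to $Z$. The expected number of cycles of the second kind is at most $32\,\mathbb EZ/A\lesssim L$. For $c_1$ large enough, the expected number of the first kind is therefore $\gtrsim K$.

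Removing the conditioning loses a factor of at most $6$. Combining the two bounds on the regret,

$$\mathcal R_T\gtrsim\alpha T+Kd\gtrsim\alpha T+\min\{T,\,AK/\alpha\}\gtrsim\min\{T,\sqrt{AKT}\}.\qquad∎$$
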